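# A Short Proof of the Optimum Class-Selective Rejection Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider decision rules that assign a non-empty subset of $N$ classes to each pattern. Ha's rule keeps a best class and every class whose posterior probability exceeds a threshold $t$. He proved that no such rule with the same average number of classes has a lower error rate. We derive this theorem from one chain of two termwise inequalities, without ranking the classes, partitioning the pattern space or distinguishing cases. The proof holds for every $t\ge 0$ and allows ties. Ha's upper-bounds are then recovered, and the proof is compared with earlier ones.

**Key Words:** class-selective rejection, set-valued classification, Bayes rule, Lagrange multiplier.

**Contents**

1. Introduction
2. A Lower-bound
3. Optimal Decision Rule
4. Upper-bounds
5. Examples
6. Implications
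7. Conclusion

## 1 Introduction

Let a pattern $x$ be drawn from a probability distribution on a space $X$, and write $E$ for the expectation over $x$. In an $N$-class problem, the *posterior probabilities* $P_1(x),\dots,P_N(x)$ are non-negative and sum to 1. A *decision rule* is a measurable assignment of a **non-empty** subset $S(x)\subseteq\{1,\dots,N\}$ to each pattern. Its error rate and average number of classes are

$$e=E\Big[\sum_{i\notin S(x)}P_i(x)\Big],\qquad \bar n=E\,|S(x)|. \tag{1}$$

Throughout, $b(x)$ denotes a class of highest posterior probability, with ties broken in any measurable way.

The Bayes rule returns $\{b(x)\}$. Chow [1] allowed the decision to be withheld and found the best tradeoff between errors and rejections. Ha [2, 3] admitted all $2^N-1$ non-empty subsets as outcomes and showed that a threshold rule minimises $e$ for its own value of $\bar n$. His proof in [2] first reduces the problem to top-ranked subsets. It then treats two cases of the rule and compares risks on three regions of $X$.

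When the empty subset is also admitted, the optimality of plain thresholding is an instance of the Neyman–Pearson lemma [4]; see [5, 6, 7, 8]. Each class can then be accepted or rejected independently of the others. In Ha's problem these choices are coupled, because at least one class must be accepted.

In this note, we remove the coupling by setting aside *an arbitrary class selected by the competing rule*. The other $N-1$ classes can then be treated one at a time. Several ingredients are old. Using $t$ as a Lagrange multiplier is the Neyman–Pearson method, and taking the smaller of two costs is the principle behind Chow's rule. Charging only for classes beyond the first appears in Vovk et al. [5, the E criterion], Sadinle et al. [6, Remark 10], and Karlsson and Hössjer [9]. Our contribution is the argument in (4) below. The rule and its optimality are Ha's.

Section 2 proves a lower-bound for a single pattern, and Section 3 observes that Ha's rule attains it. These two sections contain the whole proof and use no cited result. Section 4 recovers the upper-bounds, Section 5 gives examples and compares proofs, and Sections 6 and 7 give implications and conclude.

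## 2 A Lower-bound

Fix a pattern $x$, omitted from the notation, and a number $t\ge0$. Charge $P_i$ for each rejected class $i$, and $t$ for each selected class but one:

$$C(S)=\sum_{i\notin S}P_i+t\,(|S|-1). \tag{2}$$

**Theorem 1** *Every non-empty subset $S$ satisfies*

$$C(S)\ \ge\ \sum_{i\ne b}\min(P_i,t). \tag{3}$$

**Proof:**

Take any $j\in S$ as the class that is not charged. Then

$$C(S)\ \ge\ \sum_{i\ne j}\min(P_i,t)\ \ge\ \sum_{i\ne b}\min(P_i,t). \tag{4}$$

The first inequality holds because each $i\neq j$ is charged either $P_i$ or $t$. The second holds because both sums omit one of the $N$ numbers $\min(P_i,t)$, and the last sum omits a largest one. ∎

## 3 Optimal Decision Rule

**Theorem 2 (Ha)** *Let $t\ge0$, and let $e(t)$ and $\bar n(t)$ be the error rate and average number of classes of the rule*

$$S_t(x)=\{b(x)\}\cup\{i: P_i(x)>t\}. \tag{5}$$

*Every rule with non-empty outcomes and $\bar n\le\bar n(t)$ has $e\ge e(t)$.*

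**Remarks:** The following observations match this statement with Theorem 2 of [2]. They are not used in the proof.

- Ha ranks the posteriors as $Q_1\ge\dots\ge Q_N$, puts $Q_{N+1}=0$, and selects the first $n^*=\min\{k\ge1: Q_{k+1}\le t\}$ classes. The ranks $k\ge2$ with $Q_k>t$ are exactly $2,\dots,n^*$. His rule is therefore (5), with $b$ the class ranked first.
- He takes $\bar n=\bar n(t)$ and $0\le t\le\frac12$, which the statement above includes. For $t\ge\frac12$, rule (5) is the Bayes rule, since $P_i\le\frac12(P_i+P_b)\le\frac12$ for $i\ne b$.

**Proof:**

In $C(S_t)$, take $b$ as the class that is not charged. By (5), every other class $i$ is charged exactly $\min(P_i,t)$, so $S_t$ attains the bound (3). Hence any rule $S$ has $C(S(x))\ge C(S_t(x))$ at every $x$. Taking expectations gives

$$e-e(t)\ \ge\ t\,[\bar n(t)-\bar n], \tag{6}$$

and the right side is non-negative when $\bar n\le\bar n(t)$. ∎

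## 4 Upper-bounds

Both bounds in this section are from [2].

### 4.1 The error rate

Since $S_t$ attains (3), for every $t\geq 0$ we have the identity

$$e(t)+t\,[\bar n(t)-1]=E\Big[\sum_{i\ne b(x)}\min(P_i(x),t)\Big]. \tag{7}$$

The right side is at most $t(N-1)$, and $\bar n(t)\ge1$. Therefore

$$e(t)\le t\,[N-\bar n(t)]\le t\,(N-1). \tag{8}$$

### 4.2 The number of classes

Let $0<t<1$. If $S_t(x)$ is a singleton, then $t\,|S_t(x)|<1$. Otherwise all its members, including $b(x)$, have posterior probability above $t$. These probabilities sum to at most 1, so the same inequality holds. Thus

$$|S_t(x)|<\frac1t,\qquad \bar n(t)<\frac1t. \tag{9}$$

## 5 Examples

### 5.1 Three-Class Problems

For a pattern with posteriors $(0.40,\,0.35,\,0.25)$, the costs $C(S)$ are as follows. The entry for $S_t$ is in bold.

| $t$ | {1} | {2} | {3} | {1,2} | {1,3} | {2,3} | {1,2,3} | Bound (3) |
|---|---|---|---|---|---|---|---|---|
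| 0.30 | 0.60 | 0.65 | 0.75 | **0.55** | 0.65 | 0.70 | 0.60 | 0.30 + 0.25 |
| 0.45 | **0.60** | 0.65 | 0.75 | 0.70 | 0.80 | 0.85 | 0.90 | 0.35 + 0.25 |

Some posterior exceeds $t$ in the first row, and none does in the second. These are Cases a and b of [2], and the same bound is exact in both.

The restriction to non-empty outcomes cannot be dropped from Theorem 2. Take two equally likely patterns with posteriors $(\frac13,\frac13,\frac13)$ and $(\frac35,\frac25,0)$, and let $t=\frac25$. Rule (5) has $\bar n(t)=1$ and $e(t)=\frac8{15}$. Returning $\emptyset$ on the first pattern and $\{1,2\}$ on the second also gives $\bar n=1$, but with $e=\frac12$.

### 5.2 Comparison with Other Proofs

We know of three other routes to Theorem 2.

*Direct comparison.* The proof in [2] needs a preliminary theorem restricting competitors to top-ranked subsets. It splits $X$ according to whether the competitor selects fewer, as many or more classes than $S_t$. It then makes a separate estimate on each of the two outer regions, one of which depends on Cases a and b.

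*Penalised cost with ranking.* One finds the best subset of each size and then optimises over the size. This is the usual method for general size-dependent rewards [9, 10]. Applied to (2), it avoids the partition of $X$. It still needs the reduction to top-ranked subsets and an analysis of how the cost varies with the size.

*Penalised cost with a separate case.* The shortest route we know, which we regard as folklore, adapts the Neyman–Pearson argument. One maximises $\sum_{i\in S}(P_i-t)$ over non-empty $S$. If some term is positive, the positive terms form a maximiser. If none is, that set is empty and a second argument is needed: shrinking $S$ to a singleton cannot lower the sum, and the best singleton is $\{b\}$.

Our proof shares the multiplier and the final expectation with the last two routes. It needs neither the ranking nor the separate case: non-emptiness is used only to pick $j\in S$, and (4) never asks whether any posterior exceeds $t$. It also gives the minimum cost in a single formula. The saving over [2] is large. Over the third route, which is already short, the saving is one argument in place of two. We have not seen (4) used for this theorem, although so elementary a step may have been noticed before.

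## 6 Implications

Inequality (6) was proved for all rules with non-empty outcomes, whatever their value of $\bar n$. For $t>0$ it therefore gives the reverse tradeoff as well: $e\le e(t)$ implies $\bar n\ge\bar n(t)$. It also holds for randomised rules with non-empty outcomes, because (3) applies to each outcome before averaging.

For rules attaining the optimum of Theorem 2, Ha's necessary condition now follows as a consequence. If $\bar n=\bar n(t)$ and $e=e(t)$, then equality holds in (3) for almost every $x$. At such an $x$, both steps of (4) are equalities for every $j\in S$. So for $j\in S$ and $k\notin S$,

$$P_k=\min(P_k,t)\le\min(P_b,t)=\min(P_j,t)\le P_j. \tag{10}$$

Almost everywhere, then, no rejected class is more probable than a selected one.

## 7 Conclusion

Ha's theorem on rules with non-empty outcomes has been proved from two observations. Once a selected class is set aside, each remaining class costs at least $\min(P_i,t)$. The total of these minima is smallest when the class set aside is a best one. Ha's rule meets both bounds at every pattern, and its optimality follows by taking expectations.

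## References

[1] C.K. Chow, "On Optimum Recognition Error and Reject Tradeoff," *IEEE Transactions on Information Theory*, Vol. 16, No. 1, pp. 41–46, 1970.

[2] T.M. Ha, "An Optimum Decision Rule for Pattern Recognition," technical report, Institut für Informatik und Angewandte Mathematik, University of Berne, November 1995.

[3] T.M. Ha, "The Optimum Class-Selective Rejection Rule," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, Vol. 19, No. 6, pp. 608–615, 1997.

[4] J. Neyman and E.S. Pearson, "On the Problem of the Most Efficient Tests of Statistical Hypotheses," *Philosophical Transactions of the Royal Society A*, Vol. 231, pp. 289–337, 1933.

[5] V. Vovk, I. Nouretdinov, V. Fedorova, I. Petej, and A. Gammerman, "Criteria of Efficiency for Conformal Prediction," arXiv:1603.04416, 2016.

[6] M. Sadinle, J. Lei, and L. Wasserman, "Least Ambiguous Set-Valued Classifiers with Bounded Error Levels," arXiv:1609.00451, 2016.

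[7] C. Denis and M. Hebiri, "Confidence Sets with Expected Sizes for Multiclass Classification," arXiv:1608.08783, 2016.

[8] E. Chzhen, C. Denis, M. Hebiri, and T. Lorieul, "Set-Valued Classification – Overview via a Unified Framework," arXiv:2102.12318, 2021.

[9] M. Karlsson and O. Hössjer, "Classification Under Partial Reject Options," arXiv:2202.14011, 2022.

[10] T. Mortier, M. Wydmuch, K. Dembczyński, E. Hüllermeier, and W. Waegeman, "Efficient Set-Valued Prediction in Multi-Class Classification," arXiv:1906.08129, 2019.
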